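\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{AN ERD\H{O}S--R\'ENYI PRINCIPLE FOR THE NORM\\
OF RANDOM MATRICES WITH INDEPENDENT SIGNS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a real symmetric $n\times n$ random matrix whose entries above the
diagonal carry independent uniform signs, independent of their absolute values
and of the diagonal. Nothing else is assumed. We prove that for each $r\ge1$,
with probability at least $1-\delta$,
\[
\|X\|^{2r}\le K r^{13}\delta^{-5}\,\log n\;\max_i\,(X^{2r})_{ii},
\]
where $K$ is an absolute constant. Thus the factor $n$ of the trace method can be
replaced by $\log n$, at a polynomial cost in $r$. It follows that, with
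probability tending to one, the eigenvalues of nearly maximal modulus have weight
at least $(\log n)^{-1-o(1)}$ at some coordinate. In both statements the exponent
of $\log n$ is optimal. Applications to random graphs and diluted random matrices
are given.
\end{abstract}

\section{Introduction}

The Erd\H{o}s--R\'enyi law \cite{ER} describes the largest average of $k$
consecutive terms among $n$ independent copies of a non-degenerate random variable
with finite exponential moments. If $k/\log n\to\infty$, this maximum tends to the
mean. If $k=[C\log n]$, it tends to a larger constant. A sample of size $n$
therefore contains atypical stretches of length of order $\log n$, but no longer
ones.

Khorunzhy \cite{Kh} extended this law to sums with a random number of terms. His
reason was the inequality
\[
\|X\|^2\ge\max_{i\le n}|Xe_i|^2, \tag{1.1}
\]
where $X$ is a symmetric $n\times n$ matrix, $e_i$ are the coordinate vectors and
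$|\cdot|$ is the Euclidean norm. For a diluted Wigner matrix with $p=C\log n$
non-zero entries per row on average, the right side is a maximum of
Erd\H{o}s--R\'enyi type. He asked about the behaviour of the left side, and
observed that the two sides differ by a factor four as $C\to\infty$.

The relation between the two sides of (1.1) has since been studied extensively.
For diluted matrices with bounded weights, the limit of the norm was found by
Tikhomirov and Youssef \cite{TY} and by Alt, Ducatez and Knowles \cite{ADK}. The
norm and the largest row have comparable expectations when the entries are
centered and identically distributed \cite{Se}, or centered Gaussian with
arbitrary variances \cite{LHY}. For general independent symmetric entries their
ratio can be of order $(\log n)^{1/4}$ \cite{Se}. The order of the expected norm,
conjectured in \cite{LS}, was recently established by Fang \cite{Fa} for weighted
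signs and by Meller \cite{Me} for entries with regular moments. These estimates
hold up to constant factors. Bounds with a sharp leading constant are known when
each entry is small compared with the rows, which corresponds to $p\gg\log n$
\cite{BH,BBH,ASTY}, and for random signings of regular graphs with few short
cycles \cite{MOP}.

Here we show that a maximum of the type (1.1) determines the norm, with the exact
constant, for every matrix with independent symmetric entries. It is enough to
replace $X$ by a low power of $X$. For an integer $r\ge1$ put
\[
H_r(X)=\max_{i}|X^re_i|^{1/r}=\max_i\,(X^{2r})_{ii}^{1/2r}. \tag{1.2}
\]
These quantities do not decrease with $r$. Since $\|X\|^{2r}\le\tr X^{2r}$, every
symmetric matrix satisfies
\[
H_r^{2r}\le\|X\|^{2r}\le n\,H_r^{2r}. \tag{1.3}
\]
The factor $n$ in (1.3) is the reason why the method of moments requires
$r\gg\log n$. We prove that independent signs reduce this factor to $\log n$ times
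a polynomial in $r$. No assumption on variances, tails or sparsity is needed. In
spectral terms, an isolated extreme eigenvalue cannot have an eigenvector spread
evenly over many more than $\log n$ coordinates. This is the analogue of the
Erd\H{o}s--R\'enyi law to which the title refers.

The results are stated in Section 2. Section 3 contains the proof of the main
inequality. Applications and open questions are collected in Section 4.

\section{Main result and discussion}

Call a random real symmetric $n\times n$ matrix $X$, $n\ge2$, {\it sign-symmetric}
if its law does not change when any one pair of entries $X_{ij}=X_{ji}$, $i\ne j$,
is multiplied by $-1$. This holds if the entries $X_{ij}$, $i\le j$, are
independent and those off the diagonal have symmetric laws. It also holds for a
uniformly signed weighted graph taken from any model of random graphs. The
diagonal is arbitrary.

\medskip\noindent
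{\bf Theorem 2.1.} {\it There is an absolute constant $K$ such that the following
holds for every sign-symmetric matrix $X$ and every integer $r\ge1$.

{\bf i)} For $0<\delta<1$, with probability at least $1-\delta$,
\[
\|X\|^{2r}\le Kr^{13}\delta^{-5}\log n\;H_r(X)^{2r}. \tag{2.1}
\]

{\bf ii)} The expectations, finite or not, satisfy
\[
\E H_r(X)\le\E\|X\|\le(Kr^{13}\log n)^{1/2r}\,\E H_r(X). \tag{2.2}
\]}

For $r=1$, inequality (2.2) is the bound given by the noncommutative Khintchine
inequality \cite{LP}. Iterating that inequality on a polynomial of degree $r$ in
the signs, as in \cite{HP}, costs a factor $(\log n)^{r/2}$ in $\|X^r\|$, so that
nothing is gained on taking the $r$-th root. In (2.1) the factor $\sqrt{\log n}$
is paid only once. The polynomial dependence on $r$ is of the same nature as in
Haagerup's inequality for free groups \cite{Ha}, although the graph of $X$ is now
arbitrary.

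In particular, if $r/\log\log n\to\infty$, then
\[
\|X\|=(1+o(1))\,H_r(X) \tag{2.3}
\]
with probability tending to one, uniformly over all sign-symmetric matrices.

To state the result in spectral terms, let $\mu_i$ be the spectral measure of $X$
at $e_i$, so that $\int x^l\,d\mu_i=(X^l)_{ii}$. Put
\[
m_\vep(X)=\max_i\mu_i\{x:\ |x|\ge(1-\vep)\|X\|\}.
\]
For a general symmetric matrix one can only say that $m_\vep\ge1/n$.

\medskip\noindent
{\bf Theorem 2.2.} {\it Let $X$ be sign-symmetric, $n\ge16$, $0<\vep,\delta<1$,
and $L=\log\frac{\log n}{\vep\delta}$. With probability at least $1-\delta$,
\[
m_\vep(X)\ge\frac{c\,\vep^{13}\delta^5}{L^{13}\log n}, \tag{2.4}
\]
where $c>0$ is an absolute constant.}

\medskip\noindent
{\it Proof.} Take $r=\lceil K_1L/\vep\rceil$, where $K_1\ge1$, and let
$A=Kr^{13}\delta^{-5}\log n$. If $X\neq0$, then (2.1) gives
$1\le A(m_\vep+e^{-2K_1L})$. Since $L\ge1$,
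\[
A\le K(2K_1L/\vep)^{13}\delta^{-5}\log n\le K(2K_1)^{13}e^{26L}.
\]
Hence $Ae^{-2K_1L}\le1/2$ if $K_1$ is a large absolute constant, and then
$m_\vep\ge1/(2A)$. \hfill$\Box$

\medskip
This theorem can be used in two directions. First, fix $\vep$ and suppose that
only a bounded number of eigenvalues have modulus at least $(1-\vep)\|X\|$. Then,
with probability tending to one, one of their unit eigenvectors has a coordinate
of size at least $(\log n)^{-1/2-o(1)}$. Second, suppose that for some $\kappa>0$
\[
\max_i\mu_i\{|x|>t_n\}\le(\log n)^{-1-\kappa}
\]
with probability tending to one. Then $\|X\|\le(1+o(1))t_n$ with probability
tending to one. To exclude eigenvalues beyond the edge, it is thus enough to know
the measures $\mu_i$ with logarithmic precision.

Let us show that the power of $\log n$ is optimal. Fix $d\ge10$ and put
$s=2\lfloor(\log n)/2d\rfloor$. For large $n$ there is a $d$-regular graph on $s$
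vertices whose eigenvalues, except the largest one, have modulus at most
$3\sqrt d$ \cite{Fr}. Take $\lfloor n/s\rfloor$ disjoint copies of it, add
isolated vertices to make $n$ in all, and give the edges independent uniform signs.
A given copy has all signs positive with probability $2^{-sd/2}\ge n^{-1/2}$. Hence
$\|X\|=d$ with probability tending to one. On the other hand, $(X^{2r})_{ii}$ is at
most the number of closed walks of length $2r$ at $i$. Therefore
\[
H_r^{2r}\le \frac{d^{2r}}{s}+(9d)^r\le\frac{2d^{2r}}{s}
\qquad\text{for }r\ge r_0=\Big\lceil\frac{\log s}{\log(d/9)}\Big\rceil .
\tag{2.5}
\]
Since $r_0=O(\log\log n)$, the factor $\log n$ in (2.1) cannot be replaced by
$(\log n)^{1-\kappa}$, whatever power of $r$ is allowed. By (2.5) and monotonicity
in $r$, relation (2.3) fails here whenever $r=O(\log\log n)$. Finally, when
$\|X\|=d$, (2.5) gives $m_\vep\le2(1-\vep)^{-2r_0}/s$. For fixed $\vep$ and
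$\kappa$, and $d$ large enough, this is eventually below $(\log n)^{-1+\kappa}$.

The proof of Theorem 2.1 runs as follows. Approximate top eigenvectors can be
chosen as functions of the signs whose degree is of order $\log n$. A function of
degree less than $k$ can be exhausted by deleting $k$ vertices, one at a time. The
vertices are selected by a parity rule, which makes different selections orthogonal
and compatible with the remaining submatrix. If no coordinate gives appreciable
weight to the edge of the spectrum, then $k$ deletions are too few.

Letting a random matrix act on vector-valued polynomials of bounded degree is also
the starting point of \cite{Fa,Me}; see \cite{BKNPW} for a related approach through
Fock spaces. Successive deletion of vertices goes back to Feenberg's expansion of
the resolvent \cite{Fe}. Our use of local sign changes is in the spirit of
Elitzur's theorem \cite{El}. Classical inequalities for polynomials were applied to
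norms of random matrices, in a different way, in \cite{CGTH}. We shall need Schur's
inequality \cite[Section 5.1]{BE}: a real polynomial $q$ of degree less than $r$
satisfies
\[
\max_{|t|\le1}|q(t)|\le r\sup_{|t|<1}\sqrt{1-t^2}\,|q(t)|. \tag{2.6}
\]

\section{Proof of Theorem 2.1}

We condition on the diagonal and on the absolute values of the other entries. Thus
we may assume that
\[
X_{ii}=a_{ii},\qquad X_{ij}=\zeta_{ij}a_{ij}\quad(i\ne j), \tag{3.1}
\]
where the $a_{ij}$ are non-random, $a_{ij}\ge0$ for $i\ne j$, and
$\zeta=(\zeta_f)$ is a family of independent uniform signs indexed by the edges
$f=\{i,j\}$ of the complete graph on $[n]=\{1,\dots,n\}$.

For a set of edges $F$ put $\zeta_F=\prod_{f\in F}\zeta_f$. The functions
$\zeta_Fe_j$ form an orthonormal basis of the space of $\R^n$-valued functions of
$\zeta$, with inner product $\E\la\cdot,\cdot\ra$. A function has degree less than
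$k$ if its expansion involves only sets with $|F|<k$. A matrix indexed by a subset
of $[n]$ is completed by zeros when it is compared with a larger matrix or applied
to a vector in $\R^n$. Inequalities between symmetric matrices refer to their
quadratic forms.

We begin with the rule that selects the vertices. Let $\partial F$ be the set of
vertices of odd degree in $F$. For $V\subset[n]$, let $F_V$ consist of the edges of
$F$ with no endpoint in $V$. If $j\notin V$, the set
\[
U_V(j,F)=\{j\}\,\triangle\,\partial F_V
\]
is disjoint from $V$. It has odd cardinality, so it is not empty. Define the
{\it itinerary} $(v_1,v_2,\dots)$ of the pair $(j,F)$ by
\[
V_0=\emptyset,\qquad v_m=\min U_{V_{m-1}}(j,F),\qquad V_m=V_{m-1}\cup\{v_m\},
\]
stopping as soon as $v_m=j$. If $v_m\ne j$, then $v_m$ is an endpoint of an edge of
$F_{V_{m-1}}$, so $|F_{V_m}|<|F_{V_{m-1}}|$. Hence the itinerary has at most
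$|F|+1$ terms.

Let $\gamma=(v_1,\dots,v_m)$ be a non-empty sequence of distinct vertices. Denote
by $Y_\gamma$ the matrix $X$ with the rows and columns $v_1,\dots,v_{m-1}$ removed,
and by $Y'_\gamma$ the matrix with $v_m$ removed as well. For a vector function
$y$, let $y_\gamma$ be the sum of those terms of its expansion whose itinerary
begins with $\gamma$. The coordinates $v_1,\dots,v_{m-1}$ of $y_\gamma$ vanish. If
$y$ has degree less than $k$, then $y_\gamma=0$ for $m>k$.

Consider a rule $B$ which assigns to each symmetric matrix $Y$, indexed by a subset
of $[n]$, a symmetric matrix $B(Y)$ indexed by the same subset. We call $B$
{\it covariant} if $B(\sigma Y\sigma)=\sigma B(Y)\sigma$ for all diagonal matrices
$\sigma$ with entries $\pm1$.

\medskip\noindent
{\bf Lemma 3.1.} {\it For every covariant rule $B$ and every vector function $y$,
\[
\E\la y,B(X)y\ra=\sum_\gamma
\E\big\la y_\gamma,[B(Y_\gamma)-B(Y'_\gamma)]\,y_\gamma\big\ra. \tag{3.2}
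\]}

\noindent{\it Proof.} Let $V$ be the set of vertices of $\gamma$, and let
$i,j\notin V$. The entry $B(Y'_\gamma)_{ij}$ depends only on the signs of the edges
that avoid $V$. The substitution $\zeta_{uw}\to\sigma_u\sigma_w\zeta_{uw}$
multiplies this entry by $\sigma_i\sigma_j$, and it multiplies $\zeta_{F'}$ by
$\prod_{u\in\partial F'}\sigma_u$. The entry is therefore a linear combination of
functions $\zeta_{F'}$ with
\[
F'_V=F',\qquad\partial F'=\{i\}\,\triangle\,\{j\}.
\]
For such $F'$ we have $U_W(i,F\triangle F')=U_W(j,F)$ for all $F$ and all
$W\subset V$. So, if the itinerary of $(j,F)$ begins with $(\gamma,v)$, then so
does the itinerary of $(i,F\triangle F')$. It follows that
$B(Y'_\gamma)y_{(\gamma,v)}$ is orthogonal to $y_{(\gamma,w)}$ for $v\ne w$.

The difference $y_\gamma-\sum_vy_{(\gamma,v)}$ is supported on the last vertex of
$\gamma$ and is annihilated by $B(Y'_\gamma)$. Since $Y_{(\gamma,v)}=Y'_\gamma$, we
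obtain
\[
\E\la y_\gamma,B(Y'_\gamma)y_\gamma\ra
=\sum_{v\notin V}\E\la y_{(\gamma,v)},B(Y_{(\gamma,v)})y_{(\gamma,v)}\ra .
\]
The same argument applies to the empty sequence, with $y_\emptyset=y$ and
$Y'_\emptyset=X$. Hence the sum in (3.2) telescopes. \hfill$\Box$

\medskip
The next lemma controls the effect of the deletions in terms of the original
matrix.

\medskip\noindent
{\bf Lemma 3.2.} {\it If $Y'$ is obtained from a symmetric matrix $Y$ by removing
the row and column $v$, then
\[
\tr Y^{2r}-\tr (Y')^{2r}\ge(Y^{2r})_{vv}. \tag{3.3}
\]
If $Z$ is a principal submatrix of $X$ of order at least $n-k$, then
\[
\tr X^{2r}-\tr Z^{2r}\le6rk\,H_r(X)^{2r}. \tag{3.4}
\]}

\noindent{\it Proof.} For a unit vector $u$, Jensen's inequality gives
$\la u,Yu\ra^{2r}\le\la u,Y^{2r}u\ra$. Summing over an orthonormal eigenbasis of
$Y'$ yields (3.3).

Let $P$ be the projection onto the removed coordinates, so that $X-Z=PX+XP-PXP$.
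The function $A\mapsto\tr A^{2r}$ is convex on symmetric matrices. Therefore
\[
\tr X^{2r}-\tr Z^{2r}\le2r\tr X^{2r-1}(X-Z)
=2r\big(2\tr PX^{2r}-\tr X^{2r-1}PXP\big).
\]
In an eigenbasis of $X$ the last trace equals
$\sum_{a,b}\lambda_a^{2r-1}\lambda_bP_{ab}^2$. We have
\[
|\lambda_a^{2r-1}\lambda_b|\le\tfrac{2r-1}{2r}\lambda_a^{2r}
+\tfrac1{2r}\lambda_b^{2r},
\qquad\sum_bP_{ab}^2=P_{aa}.
\]
So the modulus of that trace is at most $\tr PX^{2r}$. Finally,
$\tr PX^{2r}\le kH_r^{2r}$. \hfill$\Box$

\medskip
We come to the central estimate. In it the resolvent may have norm $1/\eta$, but
the bound involves neither $\eta$, nor $k$, nor $n$.

\medskip\noindent
{\bf Proposition 3.3.} {\it Let $X$ be as in (3.1), let $k\ge1$ be an integer and
$0<\eta<1$. Consider the event
\[
{\cal B}=\Big\{\|X\|\le1-\eta,\quad H_r(X)^{2r}\le\frac{\eta^2}{6rk}\Big\}.
\]
Every vector function $y$ of degree less than $k$ satisfies
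\[
\E\big[1_{\cal B}\,\la y,(I-X)^{-1}y\ra\big]\le50\,r^3\,\E|y|^2. \tag{3.5}
\]}

\noindent{\it Proof.} Let $\E|y|^2=1$. Only sequences $\gamma$ of length at most
$k$ contribute to (3.2), and we consider only these. It is then enough to define
rules on matrices of order at least $n-k$. For such a matrix $Y$ put
\[
\Delta(Y)=\max_Z\,(\tr Y^{2r}-\tr Z^{2r})\ge0,
\]
where $Z$ runs over the principal submatrices of $Y$ of order at least $n-k$. The
empty matrix has trace and norm zero. Call $Y$ {\it good} if
\[
\|Y\|\le1-\eta\quad\text{and}\quad\Delta(Y)\le\eta^2 .
\]
Neither quantity changes under $Y\to\sigma Y\sigma$. By (3.4), $X$ is good on
${\cal B}$.

Write $Y$, $Y'$, $v$ for $Y_\gamma$, $Y'_\gamma$ and the last vertex of $\gamma$.
By (3.3),
\[
\Delta(Y)\ge(Y^{2r})_{vv}+\Delta(Y'). \tag{3.6}
\]
Thus if $Y$ is good, then $Y'$ is good and $(Y^{2r})_{vv}\le\eta^2$.

For good $Y$ and $-1\le t\le1$ put $G=G_t(Y)=(I-tY)^{-1}$. Then
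$I/2\le G\le I/\eta$. Moreover,
\[
G_{vv}=\sum_{l=0}^{2r-1}t^l(Y^l)_{vv}+t^{2r}\la Y^re_v,GY^re_v\ra\le2r+\eta .
\]
Together with the formula for the inverse of a principal submatrix, this gives
\[
G_t(Y)-G_t(Y')=\frac{(Ge_v)(Ge_v)^T}{G_{vv}},\qquad\frac12\le G_{vv}\le3r.
\tag{3.7}
\]

When $Y$ is good, define
\[
\varphi_\gamma(t)=\la G_t(Y)e_v,y_\gamma\ra,\qquad
\psi_\gamma(t)=\sum_{l=0}^{r-1}t^l\la Y^le_v,y_\gamma\ra .
\]
Otherwise let both be zero. We regard $\varphi(t)$ and $\psi(t)$ as vectors of the
Euclidean space with norm $\|\varphi\|_2^2=\sum_\gamma\E\varphi_\gamma^2$. Note
that $\psi$ is a polynomial in $t$ of degree less than $r$. We now apply Lemma 3.1
to three covariant rules.

First take $B(Y)=\min\{\Delta(Y),\eta^2\}\,I$, where $I$ is the identity on the
index set of $Y$. By (3.6), the difference $B(Y)-B(Y')$ is always non-negative, and
it is at least $(Y^{2r})_{vv}I$ when $Y$ is good. For good $Y$ we also have
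\[
(\varphi_\gamma(t)-\psi_\gamma(t))^2=t^{2r}\la GY^re_v,y_\gamma\ra^2
\le\eta^{-2}(Y^{2r})_{vv}\,|y_\gamma|^2 .
\]
The left side of (3.2) is at most $\eta^2$. Hence
\[
\|\varphi(t)-\psi(t)\|_2\le1,\qquad|t|\le1. \tag{3.8}
\]

Next fix $|t|<1$. Let $B(Y)=G_t(Y)$ if $Y$ is good, and $B(Y)=(1-|t|)^{-1}I$
otherwise. In both cases $0\le B(Y)\le(1-|t|)^{-1}I$. Therefore $B(Y)-B(Y')\ge0$
when $Y$ is not good. When $Y$ is good, the difference is given by (3.7). So (3.2)
yields
\[
\|\varphi(t)\|_2^2\le\frac{3r}{1-|t|}\le\frac{6r}{1-t^2}. \tag{3.9}
\]

By (3.8) and (3.9), $\sqrt{1-t^2}\,\|\psi(t)\|_2\le\sqrt{6r}+1$ for $|t|<1$. Apply
(2.6) to the inner product of $\psi(t)$ with $\psi(1)$. This gives
$\|\psi(1)\|_2\le r(\sqrt{6r}+1)$. Using (3.8) once more, we get
\[
\|\varphi(1)\|_2\le5r^{3/2}. \tag{3.10}
\]

Finally, let $B(Y)=G_1(Y)$ if $Y$ is good, and $B(Y)=0$ otherwise. Now
$B(Y)-B(Y')\le0$ when $Y$ is not good. By (3.2), (3.7) and (3.10),
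\[
\E\la y,B(X)y\ra\le2\|\varphi(1)\|_2^2\le50r^3 .
\]
Since $B(X)\ge0$, and $B(X)=(I-X)^{-1}$ on ${\cal B}$, this proves (3.5).
\hfill$\Box$

\medskip
It remains to construct a function of low degree that is concentrated near the top
of the spectrum. If $X$ is diagonal, then $\|X\|=H_r$ and there is nothing to
prove. So let $a_*=\max_{i\ne j}a_{ij}>0$. Put $\Lambda=\|X\|$ and $M=\E\Lambda$,
and note that $\Lambda\ge a_*$.

A superscript $f$ will mean that the sign $\zeta_f$ has been reversed. For a
function $y=\sum_F\hat y_F\zeta_F$ with values in a Hilbert space,
\[
{\cal D}(y):=\sum_F|F|\,\|\hat y_F\|^2=\frac14\sum_f\E\|y-y^f\|^2. \tag{3.11}
\]
Let $u$ be a unit vector with $|\la u,Xu\ra|=\Lambda$. For $f=\{i,j\}$ we have
$\Lambda-\Lambda^f\le4a_*|u_iu_j|$, so that
$\sum_f(\Lambda-\Lambda^f)_+^2\le8a_*^2$. Each pair $(\Lambda,\Lambda^f)$ is
exchangeable and bounded below by $a_*$. Hence
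\[
\sum_f\E(\Lambda-\Lambda^f)^2\le16a_*^2,\qquad
\sum_f\E(\log\Lambda-\log\Lambda^f)^2\le16. \tag{3.12}
\]
In particular, $\Lambda$ has variance at most $4a_*^2$. Since
$M/\Lambda\le1+|\Lambda-M|/a_*$, it follows that
\[
\E(M/\Lambda)\le3,\qquad\E\Lambda^2\le5M^2. \tag{3.13}
\]

We fix the parameters
\[
\beta=\frac\delta7,\qquad\eta=\frac{\beta}{400r^3},\qquad
\theta=\frac{\log n}{\eta\beta M},\qquad
k=\Big\lceil\frac{80}{\eta^2\beta}+\frac{\log n}{\eta\beta^2}\Big\rceil,
\]
and introduce the matrix $\rho=e^{\theta X}/\tr e^{\theta X}$. The entropy of its
eigenvalues is at most $\log n$, whence
\[
\tr\rho X\ge\lambda_{\max}(X)-\theta^{-1}\log n=\lambda_{\max}(X)-\eta\beta M.
\tag{3.14}
\]
For $p,q>0$ one has $(\sqrt p-\sqrt q)^2\le\frac14(p-q)(\log p-\log q)$. Apply this
to an eigenvalue of $\rho$ and an eigenvalue of $\rho^f$, multiply by the squared
inner product of the two eigenvectors, and sum. Since $\tr(\rho-\rho^f)=0$, the
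result is
\[
\|\rho^{1/2}-(\rho^f)^{1/2}\|_{\rm HS}^2\le\frac\theta4\tr(\rho-\rho^f)(X-X^f).
\]
The right side has expectation $\frac\theta2\E\tr\rho(X-X^f)$. The sum
$\sum_f(X-X^f)$ is twice the off-diagonal part of $X$, so its norm is at most
$4\Lambda$. Consequently,
\[
\sum_f\E\|\rho^{1/2}-(\rho^f)^{1/2}\|_{\rm HS}^2\le2\theta M. \tag{3.15}
\]

Because $\Lambda$ is random, we attach to $\rho^{1/2}$ a real variable that records
its approximate value. Let $\chi(s)=\sqrt{2/\eta}\,\sin(\pi s/\eta)$ on
$[2\eta,3\eta]$, and $\chi=0$ elsewhere. Then $\int\chi^2=1$ and
$\int(\chi')^2=\pi^2/\eta^2$. Put
\[
y(\zeta,s)=\chi(s-\log\Lambda)\,\rho^{1/2},\qquad s\in\R .
\]
For each $\zeta$ this is a unit vector of the Hilbert space of matrix functions of
$s$, with inner product $\int\tr y_1^Ty_2\,ds$. Unit vectors satisfy
$\|a\otimes b-a'\otimes b'\|^2\le\|a-a'\|^2+\|b-b'\|^2$. Also, a shift by $h$
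changes $\chi$ by at most $\pi|h|/\eta$ in $L^2$. So (3.12) and (3.15) give
\[
{\cal D}(y)\le\frac{4\pi^2}{\eta^2}+\frac{\theta M}2\le\frac{\beta k}2 .
\]
Write $y=y'+y''$, where $y'$ collects the terms with $|F|<k$. By (3.11),
\[
\E\|y'\|^2\le1,\qquad\E\|y''\|^2\le\beta/2. \tag{3.16}
\]

Consider the event
\[
{\cal A}=\Big\{\lambda_{\max}(X)=\Lambda\ge\beta M,\quad
H_r(X)^{2r}\le\frac{\eta^2}{6rk}\,\Lambda^{2r}\Big\}.
\]
For each $s$ the matrix $X_s=e^{-s}X$ is of the form (3.1). Let ${\cal B}_s$ be the
event of Proposition 3.3 for $X_s$. Suppose that $\zeta\in{\cal A}$ and
$y(\zeta,s)\ne0$. Then
\[
e^{-3\eta}\le\|X_s\|\le e^{-2\eta}\le1-\eta ,
\]
and hence $\zeta\in{\cal B}_s$. Also, by (3.14),
\[
\tr\rho(I-X_s)\le1-(1-\eta)e^{-3\eta}\le4\eta .
\]
Use the Cauchy--Schwarz inequality, and then apply (3.5) to each column of
$y'(\cdot,s)$. We obtain
\begin{align*}
\E\Big[1_{\cal A}\int\tr y^Ty'\,ds\Big]
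&\le\Big(\E\,1_{\cal A}\int\tr y^T(I-X_s)y\,ds\Big)^{1/2}\\
&\qquad\times
\Big(\int\E\,1_{{\cal B}_s}\tr (y')^T(I-X_s)^{-1}y'\,ds\Big)^{1/2}\\
&\le(4\eta\Pr{\cal A})^{1/2}(50r^3)^{1/2}=(\tfrac12\beta\Pr{\cal A})^{1/2}.
\end{align*}
By (3.16), the same final bound holds with $y''$ in place of $y'$. The two
expectations add up to $\E[1_{\cal A}\|y\|^2]=\Pr{\cal A}$. Therefore
$\Pr{\cal A}\le2\beta$.

The same argument applies to $-X$. By (3.13), $\Pr\{\Lambda<\beta M\}\le3\beta$.
Thus, outside an event of probability at most $7\beta=\delta$,
\[
\Lambda^{2r}\le6rk\eta^{-2}H_r(X)^{2r}.
\]
Since $k=O(r^6\delta^{-3}\log n)$ and $\eta^{-2}=O(r^6\delta^{-2})$, this proves
(2.1).

To prove (2.2), put $A=Kr^{13}\log n$ and
$Z=\log_+\big(\Lambda^{2r}/(AH_r^{2r})\big)$. By (2.1), $\Pr\{Z>x\}\le e^{-x/5}$,
so $\E Z^2\le50$. With (3.13) this gives $\E(\Lambda Z)\le16M$. Jensen's inequality
for the probability measure with density $\Lambda/M$ now yields
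\[
\frac{\E H_r}{M}\ge A^{-1/2r}\,\E\Big[\frac\Lambda M\,e^{-Z/2r}\Big]
\ge(e^{16}A)^{-1/2r}.
\]
It remains to enlarge $K$ and to integrate over the $a_{ij}$. Theorem 2.1 is
proved. \hfill$\Box$

\section{Applications to random graphs and random matrices}

We first compare $X$ with its restrictions to balls. Join $i\ne j$ by an edge when
$X_{ij}\ne0$. Let $X^{(i,\ell)}$ be the principal submatrix on the vertices at
distance at most $\ell$ from $i$. No bound on the degrees is assumed.

\medskip\noindent
{\bf Corollary 4.1.} {\it Let $X$ be sign-symmetric, $n\ge16$, let $\ell\ge1$ be an
integer, and put $L=\log(\ell\log n)$. With probability at least $1-1/\log n$,
\[
\max_i\|X^{(i,\ell)}\|\ge\big(1-K'L^2/\ell^2\big)\,\|X\|, \tag{4.1}
\]
where $K'$ is an absolute constant.}

\medskip\noindent
{\it Proof.} Choose an absolute constant $K_1\ge1$ such that
$(K\ell^{26}\log^6n)^{1/2}\le e^{K_1L}/8$, and put $K'=4K_1^2$. We may assume that
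$\ell\ge2K_1L$. Then $r=\lfloor\ell^2/(2K_1L)\rfloor$ satisfies
$\ell^2/(4K_1L)\le r\le\ell^2$. Take a realization $X\ne0$ for which (2.1) holds
with $\delta=1/\log n$, and scale it so that $\|X\|=1$. Then
$|X^re_i|\ge8e^{-K_1L}$ for some $i$.

As in \cite{Ca}, write $x^r$ as the mean of the Chebyshev polynomial whose degree is
the absolute value of a sum of $r$ independent signs. Discard the degrees above
$\ell$. This leaves a polynomial $q$ of degree at most $\ell$ with
\[
|x^r-q(x)|\le2e^{-\ell^2/2r}\le2e^{-K_1L},\qquad|x|\le1 .
\]
Since $q(X)e_i=q(X^{(i,\ell)})e_i$, we obtain
$\|X^{(i,\ell)}\|^r\ge4e^{-K_1L}$. Hence $\|X^{(i,\ell)}\|\ge1-K_1L/r$.
\hfill$\Box$

\medskip
For example, let $X$ be a uniform signing of a graph of maximal degree $d\ge2$ in
which every ball of radius $\ell$ contains at most one cycle. Orient the edges of a
ball so that at most one edge leaves each vertex. For an edge $i\to j$ use
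$2|u_iu_j|\le\sqrt{d-1}\,u_i^2+u_j^2/\sqrt{d-1}$. Summation shows that the ball has
norm at most $2\sqrt{d-1}$. So, for $\ell\gg\log\log n$, with probability tending
to one,
\[
\|X\|\le2\sqrt{d-1}\,\big(1+O(L^2/\ell^2)\big). \tag{4.2}
\]
Mohanty, O'Donnell and Paredes \cite[Theorem 3.1]{MOP} obtained such a bound for
regular graphs of polylogarithmic degree and $\ell\gg(\log\log n)^2$, with relative
error $O((\log\log n)^4/\ell^2)$. Their exceptional probability is much smaller
than ours, and they allow signs with limited independence.

For a dense matrix (4.1) is of no use, since a ball may contain all the vertices.
Theorem 2.1 remains effective. Consider the universal covering tree of the complete
graph on $[n]$. Give each of its edges the weight $|X_{ij}|$ of the edge below it,
and let $T=T(X)$ be the weighted adjacency operator. Choose a root. Then $T=S+S^*$,
where $S$ leads from each vertex to its children. The columns of $S$ are
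orthogonal, so
\[
\|T(X)\|\le2H_1(X). \tag{4.3}
\]
In what follows $g=\log\log n$ and $\tau=\exp(-g^3)$.

\medskip\noindent
{\bf Theorem 4.2.} {\it Let $X$ be as in (3.1), with zero diagonal and
$H_1(X)\le1$. Assume that every cycle of length at most $g^2$ contains an edge with
$a_{ij}\le\tau$. Then $\|X\|-\|T(X)\|\to0$ in probability as $n\to\infty$,
uniformly over such matrices.}

\medskip\noindent
{\it Proof.} Take $r=\lfloor g^{3/2}\rfloor$ and put
$H_r(T)=\sup_x|T^re_x|^{1/r}$. We first use Haagerup's argument \cite{Ha} on the
tree. Let $D(x)$ consist of $x$ and its descendants at distance at most $r$. Every
walk of length $r$ visits a vertex $x$ such that both ends of the walk lie in
$D(x)$. Every vertex belongs to at most $r+1$ of the sets $D(x)$, and
$|T^le_x|\le H_r(T)^l$ for $l\le r$. So, for non-negative unit vectors $u$ and $w$,
\[
\la u,T^rw\ra\le\sum_{l=0}^r\sum_x
\la u1_{D(x)},T^le_x\ra\,\la w1_{D(x)},T^{r-l}e_x\ra\le(r+1)^2H_r(T)^r .
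\]
Thus $\|T\|=(1+o(1))H_r(T)$. In view of (2.3) and (4.3), it remains to compare
$H_r(X)$ with $H_r(T)$.

Put $z_i=(X^{2r})_{ii}-(T^{2r})_{xx}$, where $x$ lies above $i$. This is the sum of
the signed weights of those closed walks of length $2r$ at $i$ whose lift is not
closed. Each such walk contains a cycle. Therefore $\E z_i^2$ is at most the total
weight of the closed walks of length $4r$ at $i$ that contain a cycle and use every
edge an even number of times. Such a walk has at most $2r\le g^2$ distinct edges,
so its cycle has an edge of weight at most $\tau$.

There are at most $(4r)^{4r}$ patterns of coincidences among the vertices of the
walk, and at most $2r$ choices of this light edge. Fix both, and fix a spanning
tree that avoids the light edge. The weight of the walk is at most $\tau^2$ times
the product of the squared weights on the tree. The sum of these products over the
labels of the vertices is at most $1$. Hence $\E z_i^2\le(4r)^{4r+1}\tau^2$.

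A polynomial $z$ of degree at most $2r$ in independent signs satisfies
$\|z\|_q\le q^r\|z\|_2$ for $q\ge2$, by Bonami's inequality \cite[Chapter 9]{OD}.
Take $q=2\log n$ and apply Markov's inequality. For large $n$, with probability at
least $1-1/n$,
\[
\max_i|z_i|\le e\,(2\log n)^r(4r)^{2r+1}\tau\le\sqrt\tau .
\]
On this event $|H_r(X)-H_r(T)|\le\tau^{1/4r}$, which tends to zero. \hfill$\Box$

\medskip
We return to the ensembles considered in \cite{Kh}.

\medskip\noindent
{\bf Corollary 4.3.} {\it Let $\Xi=(\xi_{ij})$ be a symmetric matrix whose entries
with $i\le j$ are independent and have a common symmetric law, which may depend on
$n$ in any way. Let $X_{ij}=b_{ij}\xi_{ij}$, where $b_{ij}=b_{ji}\in[-1,1]$ are
non-random, and put $R=H_1(\Xi)$. Then for every $\vep>0$
\[
\Pr\big\{\,\big|\,\|X\|-\|T(X)\|\,\big|>\vep R\,\big\}\to0,\qquad n\to\infty .
\tag{4.4}
\]}

\noindent{\it Proof.} Write $|\xi_{ij}|=\phi(U_{ij})$, where $\phi$ is
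non-increasing and the $U_{ij}$ are independent, uniform on $(0,1)$ and independent
of the signs. Put
\[
D=2\tau^{-2},\qquad J=e^{\sqrt{\log n}},\qquad h=\lfloor\tfrac14\sqrt{\log n}\rfloor .
\]
Call a position {\it heavy} if $U_{ij}\le D/n$, and {\it very heavy} if
$U_{ij}\le1/(Jn)$. The following three statements hold with probability tending to
one.

(a) The first row has at least $\tau^{-2}$ heavy positions. Hence all entries that
are not heavy have modulus at most $\tau R$.

(b) Some row has at least $h$ very heavy positions. Indeed, each vertex of the
first half of $[n]$ has $h$ very heavy edges to the second half with probability at
least $\frac12(2Jh)^{-h}\ge n^{-1/2}$, and these events are independent. Hence all
entries that are not very heavy have modulus at most $R/\sqrt h$.

(c) The heavy cycles of length at most $g^2$ are vertex-disjoint, and neither these
cycles nor the diagonal contain a very heavy position. Indeed, the second assertion
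fails with probability at most $(1+g^2D^{g^2})/J\to0$. Two intersecting cycles
would give a heavy subgraph with $s\le2g^2$ vertices and $s+1$ edges. The expected
number of these is at most $\sum_sn^s(s^2D/n)^{s+1}=n^{-1+o(1)}$.

Condition on values $U_{ij}$ satisfying (a)--(c), and assume $R>0$. Replace by zero
the diagonal of $X$ and the entries on the cycles in (c). This changes $\|X\|$ and
$\|T(X)\|$ by at most $3R/\sqrt h$. The resulting matrix, divided by $R$, satisfies
the hypotheses of Theorem 4.2. \hfill$\Box$

\medskip
Taking $b_{ij}=1$ and using (4.3), we find that with probability tending to one
\[
\max_i|Xe_i|^2\le\|X\|^2\le(4+o(1))\max_i|Xe_i|^2. \tag{4.5}
\]
So the factor four observed in \cite{Kh} is the largest possible one, for every
degree of dilution and every symmetric law of the weights. For bounded centered
weights and $p\to\infty$, relation (4.5) is due to Tikhomirov and Youssef
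\cite{TY}.

Several questions are not settled by our argument. The exponents $13$ and $5$ in
(2.1) have not been optimized, and we do not know whether the power of
$\log\log n$ in (2.4) can be removed. The dependence on $\delta$ is polynomial, so
we obtain (2.3) in probability and not almost surely. The parity rule of Section 3
requires symmetric signs, and it would be interesting to know whether independent
centered entries suffice. Finally, the proof uses the positivity of the resolvent,
and therefore gives no information on eigenvalues in the inner gaps of the
spectrum.

\begin{thebibliography}{99}

\bibitem{ADK} J.~Alt, R.~Ducatez, A.~Knowles. Extremal eigenvalues of critical
Erd\H{o}s--R\'enyi graphs. {\it Ann. Probab.} {\bf 49} (2021) 1347--1401.

\bibitem{ASTY} D.~J.~Altschuler, P.~Oliveira Santos, K.~Tikhomirov, P.~Youssef.
On spectral outliers of inhomogeneous symmetric random matrices. arXiv:2401.07852.

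\bibitem{BBH} A.~S.~Bandeira, M.~T.~Boedihardjo, R.~van Handel. Matrix
concentration inequalities and free probability. {\it Invent. Math.} {\bf 234}
(2023) 419--487.

\bibitem{BH} A.~S.~Bandeira, R.~van Handel. Sharp nonasymptotic bounds on the norm
of random matrices with independent entries. {\it Ann. Probab.} {\bf 44} (2016)
2479--2506.

\bibitem{BKNPW} A.~S.~Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti,
R.~Wang. Matrix concentration and equivalent operators on Fock spaces.
arXiv:2610.01982.

\bibitem{BE} P.~Borwein, T.~Erd\'elyi. {\it Polynomials and Polynomial
Inequalities.} Springer, 1995.

\bibitem{Ca} T.~K.~Carne. A transmutation formula for Markov chains. {\it Bull.
Sci. Math.} {\bf 109} (1985) 399--405.

\bibitem{CGTH} C.-F.~Chen, J.~Garza-Vargas, J.~A.~Tropp, R.~van Handel. A new
approach to strong convergence. arXiv:2405.16026.

\bibitem{El} S.~Elitzur. Impossibility of spontaneously breaking local symmetries.
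{\it Phys. Rev. D} {\bf 12} (1975) 3978--3982.

\bibitem{ER} P.~Erd\H{o}s, A.~R\'enyi. On a new law of large numbers. {\it J.
Analyse Math.} {\bf 23} (1970) 103--111.

\bibitem{Fa} Y.~Fang. Dimension-free spectral norm bound for weighted Rademacher
matrices. Preprint, Hexagon 2611.01405 (2026); see the account in \cite{Me}.

\bibitem{Fe} E.~Feenberg. A note on perturbation theory. {\it Phys. Rev.} {\bf 74}
(1948) 206--208.

\bibitem{Fr} J.~Friedman. A proof of Alon's second eigenvalue conjecture and
related problems. {\it Mem. Amer. Math. Soc.} {\bf 195} (2008), no.~910.

\bibitem{Ha} U.~Haagerup. An example of a non nuclear $C^*$-algebra, which has the
metric approximation property. {\it Invent. Math.} {\bf 50} (1979) 279--293.

\bibitem{HP} U.~Haagerup, G.~Pisier. Bounded linear operators between
$C^*$-algebras. {\it Duke Math. J.} {\bf 71} (1993) 889--925.

\bibitem{Kh} A.~Khorunzhy. Stochastic version of the Erd\H{o}s--R\'enyi limit
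theorem. arXiv:math/0103043.

\bibitem{LHY} R.~Lata{\l}a, R.~van Handel, P.~Youssef. The dimension-free
structure of nonhomogeneous random matrices. {\it Invent. Math.} {\bf 214} (2018)
1031--1080.

\bibitem{LS} R.~Lata{\l}a, W.~\'Swi\c{a}tkowski. Norms of randomized circulant
matrices. {\it Electron. J. Probab.} {\bf 27} (2022), paper 80.

\bibitem{LP} F.~Lust-Piquard, G.~Pisier. Non commutative Khintchine and Paley
inequalities. {\it Ark. Mat.} {\bf 29} (1991) 241--260.

\bibitem{Me} R.~Meller. Two-sided estimates for the spectral norm of matrices with
independent entries. arXiv:2612.28522.

\bibitem{MOP} S.~Mohanty, R.~O'Donnell, P.~Paredes. Explicit near-Ramanujan graphs
of every degree. arXiv:1909.06988.

\bibitem{OD} R.~O'Donnell. {\it Analysis of Boolean Functions.} Cambridge
University Press, 2014.

\bibitem{Se} Y.~Seginer. The expected norm of random matrices. {\it Combin.
Probab. Comput.} {\bf 9} (2000) 149--166.

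\bibitem{TY} K.~Tikhomirov, P.~Youssef. Outliers in spectrum of sparse Wigner
matrices. arXiv:1904.07985.

\end{thebibliography}

\end{document}
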